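# Delay Alone Incentivizes Exploration in a Linear Stochastic Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract**—A platform that learns from self-interested users cannot order them to explore. It can only decide which past observations each user sees. Disclosure rules fixed in advance are known to give near-optimal regret for a constant number of actions, but to our knowledge none is known for linear bandits. We give one for actions in the $d$-dimensional unit ball and users who share a Gaussian prior. The platform publishes its complete record at predetermined, increasingly distant times and does nothing else. If the prior precision and prior mean form an observable pair, the regret after $n$ rounds is $\tilde O(d^2\sqrt n)$ with high probability, plus a term polynomial in $d$ and $\log n$. Observability and growing delays are both necessary. Without observability, every order-based disclosure rule has linear regret. With bounded delays, including immediate publication, the regret is linear with probability one for almost every parameter. The analysis shows that delay amplifies the implicit exploration produced by a Kalman filter.

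## I. Introduction

Review sites and recommendation platforms learn from the choices of their users. Each user wants the action that looks best now, although later users would benefit from experiments. Incentivized exploration asks whether a platform can produce these experiments using only its control over information [2], [3].

Most solutions issue recommendations that are Bayesian incentive compatible. For linear bandits, collecting the initial data in this way can take time exponential in the dimension [4], but polynomial time suffices on the unit ball [5]. These schemes are tailored to the prior, and users must trust a hidden, data-dependent rule. Immorlica, Mao, Slivkins and Wu [6] proposed a more transparent class, the *order-based* disclosure policies, in which every user sees unaltered observations from a set of rounds fixed in advance. They obtain near-optimal regret for a constant number of actions, with bounds that grow exponentially in that number. This leaves open whether an order-based policy can learn a high-dimensional linear model efficiently.

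Our starting point is an observation of Gornet, Mo and Sinopoli [1], who study a bandit driven by a linear Gaussian dynamical system. Their learner acts greedily on a Kalman filter prediction. They note that the filter's innovation perturbs the predicted rewards of actions that were not played, and that observability governs this *implicit exploration*. They do not consider incentives, and their state is continually excited by process noise. However, a sequence of myopic Bayesian users is also a greedy Kalman filter, and the platform can control the size of its innovations by delaying publication.

We make three contributions.

1. A fixed publication schedule has regret $\tilde O(d^2\sqrt n)$, after a polynomial burn-in, whenever the prior is observable. The dependence on the observability margin is polylogarithmic. For comparison, the minimax regret without incentive constraints is $\Omega(d\sqrt n)$ [7].
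2. No order-based policy learns from an unobservable prior.
3. Bounded delays fail with probability one in every dimension $d\ge2$. Thus the same greedy rule has linear regret when updated every round and square-root regret when updated rarely.

Section II formulates the problem. Section III presents the method, with the regret bound in Subsection III-A and the two converses in Subsection III-B. Section IV gives an example and Section V concludes.

### A. Related Work

The closest results are [5] and [6]. Unlike the scheme of [5], ours makes no recommendations, never looks at the data, and needs only a logarithmic bound on the parameters of the prior. Unlike that of [6], it handles a continuum of actions and does not split users into isolated groups. Each of these works is more general in another respect. Reference [5] allows non-Gaussian priors and does not need observability, and [6] allows a range of non-Bayesian behavior.

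Myopic learning with full disclosure fails with positive probability in multi-armed bandits [8], and in finite structured bandits that lack a self-identifiability property [9]. Related failures are known in iterated least squares [10], pricing [11] and adaptive control [12]. Greedy methods succeed when diverse contexts supply the exploration [13], [14], also in batches [15]. Our model has no contexts, and all users in a batch choose the same action.

The proofs use several classical tools. The dual vector of Lemma 2 is the one in Ackermann's pole-placement formula [16], and its spectral identity is familiar from the Lanczos method [17]. The confidence bound in Step 1 of Theorem 1 is a variant of the one in [19]. The Bayesian treatment of least squares in Theorem 3 follows [20].

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|v\|_V^2=v^\top Vv$, and $\log^+=\max(\log,0)$. The divided difference $f[\lambda_0,\dots,\lambda_r]$ is bounded in absolute value by $\|f^{(r)}\|_\infty/r!$. The letter $C$ denotes an absolute constant that may change between occurrences.

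## II. Problem Formulation

Let $d\ge2$ and let $z\in\mathbb R^d$ be unknown. In round $t$, a new user chooses an action $A_t$ in the unit ball and receives

$$X_t=\langle A_t,z\rangle+\eta_t,$$

where the $\eta_t$ are independent $\mathcal N(0,1)$ variables.

An *order-based policy* [6] is a family of sets $S_t\subseteq\{1,\dots,t-1\}$, fixed in advance, such that $s\in S_t$ implies $S_s\subseteq S_t$. User $t$ sees $(A_s,X_s)$ for $s\in S_t$.

**Assumption 1.** All users hold the prior $\mathcal N(\hat z_0,V_0^{-1})$, with $\hat z_0\ne0$ and $V_0\succ0$. Each maximizes their own posterior expected reward.

Every displayed action is a function of earlier displayed data. The posterior of user $t$ is therefore Gaussian, with precision and mean

$$V=V_0+\sum_{s\in S_t}A_sA_s^\top,\qquad \hat z=V^{-1}\Big(V_0\hat z_0+\sum_{s\in S_t}A_sX_s\Big).\tag{1}$$

The noise in the last displayed reward makes $\hat z\neq0$ almost surely, so the user plays $\hat z/\|\hat z\|$.

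**Assumption 2.** The pair $(V_0,\hat z_0)$ is observable, meaning that $\hat z_0,V_0\hat z_0,\dots,V_0^{d-1}\hat z_0$ is a basis of $\mathbb R^d$.

Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $V_0$. By the Vandermonde determinant, Assumption 2 holds exactly when the *observability margin*

$$\delta\triangleq\min\Big\{1,\ \min_i|\langle v_i,\hat z_0\rangle|,\ \min_{i\ne j}|\lambda_i-\lambda_j|\Big\}$$

is positive. This is the case for Lebesgue-almost every $(V_0,\hat z_0)$.

**Problem 1.** Find an order-based policy for which the regret

$$R_n\triangleq\sum_{t=1}^n\big(\|z\|-\langle A_t,z\rangle\big)$$

is at most $\sqrt n$ times a polynomial in $d$ and $\log n$.

We will need three facts about Gaussian variables.

**Lemma 1.** Let $\omega\sim\mathcal N(0,1)$. There are absolute constants $C_1,c_0>0$ such that the following hold.

(a) If $Y\sim\mathcal N(\mu,\sigma^2)$, then $\mathbb E|Y|^{-1/2}\le3\max(|\mu|,\sigma)^{-1/2}$.

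(b) Define $\phi(c)\triangleq C_1\min(1,c)-\frac12\log^+c$. For $c>0$ and $b\in\mathbb R$,

$$\log\mathbb E|1+c(b+\omega)|^{-1/2}\le\phi(c)+C_1\log(1+b^2).$$

(c) If $c\in\mathbb C$, $|c|\le c_0$ and $|\arg c|\le\pi/8$, then $\mathbb E|1+c\omega|^{1/2}\le1$.

*Proof.* (a) Let $r=\max(|\mu|,\sigma)$. On $[-r/2,r/2]$ the density of $Y$ is at most $1/(2r)$. This interval and its complement each contribute at most $\sqrt{2/r}$.

(b) Let $Y=1+c(b+\omega)$. If $c\ge1/8$, apply (a) with $r\ge c$. If $c<1/8$ and $|b|\ge1$, apply (a) with $1\le|1+cb|+c|b|\le(1+|b|)r$. In the remaining case, the density of $Y$ on $[-\frac12,\frac12]$ is at most $Cc$, and $|Y|^{-1/2}\le1+|Y-1|$ outside that interval. Hence $\mathbb E|Y|^{-1/2}\le1+Cc$.

(c) Uniformly over complex $x$,

$$|1+x|^{1/2}=1+\tfrac12\operatorname{Re}x-\tfrac14\operatorname{Re}(x^2)+\tfrac18(\operatorname{Re}x)^2+O(|x|^3).$$

Take $x=c\omega$ and use $\operatorname{Re}(c^2)\ge|c|^2/\sqrt2$. ∎

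## III. A Delay-Only Method

A *batch policy* divides time into consecutive batches of fixed lengths $N_0,N_1,\dots$ and shows each user all completed batches. Every batch policy is order-based. We propose the following one.

> **Algorithm 1: Publication After Scheduled Silences (PASS)**
>
> **Input:** an integer $K$.
>
> For each phase $j=0,1,2,\dots$, repeat $K$ times:
> 1. Let $4^j$ users act on the published record.
> 2. Add their actions and rewards to the record.

Let $\mathcal F_k$ be generated by the record at the start of batch $k$. Let $\hat z_k$, $V_k$ and $P_k=V_k^{-1}$ be the corresponding posterior mean, precision and covariance. All users in the batch play $a_k=\hat z_k/\|\hat z_k\|$. Write the sum of their noises as $\sqrt{N_k}\,\omega_k$, and define

$$b_k\triangleq\sqrt{N_k}\,\langle a_k,z-\hat z_k\rangle,\qquad g_k\triangleq1+N_ka_k^\top P_ka_k,\qquad \xi_k\triangleq\frac{\sqrt{N_k}\,(b_k+\omega_k)}{\|\hat z_k\|}.$$

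Because the action is parallel to the estimate, the Kalman filter takes a multiplicative form:

$$V_{k+1}=V_k+N_ka_ka_k^\top,\qquad \hat z_{k+1}=(I+\xi_kP_{k+1})\hat z_k.\tag{2}$$

Note that $V_{k+1}$ is $\mathcal F_k$-measurable and that $g_k=\det V_{k+1}/\det V_k$.

The change $\xi_k\langle a,P_{k+1}\hat z_k\rangle$ in the predicted reward of an action $a$ is the implicit exploration term of [1], computed for a whole batch. Along an eigenvector of $V_{k+1}$ with eigenvalue $\lambda$, the estimate is multiplied by $1+\xi_k/\lambda$. A product of such factors tends to shrink when $\xi_k/\lambda$ is small and to grow when it is large. Long batches should therefore turn the action toward poorly explored directions.

The difficulty is that the eigenvectors also move. The next lemma provides a vector on whose spectral weights this movement has only a bounded additive effect.

**Lemma 2.** Under Assumptions 1 and 2 and any batch policy, every pair $(V_k,\hat z_k)$ is almost surely observable. Define the dual vector $y_k$ by

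$$\langle y_k,V_k^i\hat z_k\rangle=0\quad(0\le i\le d-2),\qquad\langle y_k,V_k^{d-1}\hat z_k\rangle=1.$$

(a) $y_{k+1}=(I+\xi_kP_{k+1})^{-1}y_k$.

(b) The eigenpairs of $V_k$ satisfy $\langle v_i,y_k\rangle\langle v_i,\hat z_k\rangle=\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1}$.

(c) Let $\lambda_i(s)$ be the eigenvalues of $V(s)=V_k+sa_ka_k^\top$. For $f\in C^{2d-1}(0,\infty)$,

$$y_k^\top\big(f(V_{k+1})-f(V_k)\big)y_k=\frac1{\|\hat z_k\|^2}\int_0^{N_k}f[\lambda_1(s),\lambda_1(s),\dots,\lambda_d(s),\lambda_d(s)]\,ds.$$

*Proof.* Suppose that $(V_k,\hat z_k)$ is observable. Since $a_k$ is parallel to $\hat z_k$, the difference $V(s)^i\hat z_k-V_k^i\hat z_k$ lies in the span of $\hat z_k,\dots,V_k^{i-1}\hat z_k$. Thus $(V(s),\hat z_k)$ is observable, with the same dual vector $y_k$, for all $s\in[0,N_k]$. The matrix $I+\xi_kP_{k+1}$ is symmetric, commutes with $V_{k+1}$, and is almost surely invertible. This gives observability at step $k+1$ and proves (a).

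In an eigenbasis, the equations defining $y_k$ form a Vandermonde system for the products $\langle v_i,y_k\rangle\langle v_i,\hat z_k\rangle$. Its solution is (b), and the same formula holds for each $V(s)$.

Write $\chi_i=\prod_{j\ne i}(\lambda_i(s)-\lambda_j(s))$. The Daleckii–Krein formula [18] states that

$$\frac d{ds}f(V(s))=\sum_{i,j}f[\lambda_i,\lambda_j]\langle v_i,a_k\rangle\langle v_j,a_k\rangle\,v_iv_j^\top .$$

Together with (b), it gives

$$\frac d{ds}\,y_k^\top f(V(s))y_k=\frac1{\|\hat z_k\|^2}\sum_{i,j}\frac{f[\lambda_i,\lambda_j]}{\chi_i\chi_j}.$$

Each of the two sums takes a divided difference at $\lambda_1,\dots,\lambda_d$ in one argument. This proves (c). ∎

### A. Performance Analysis

The main theorem holds for each fixed $z$. The users' prior determines their behavior, but $z$ need not be drawn from it.

**Theorem 1.** There are absolute constants $C_0,C$ with the following property. Let Assumptions 1 and 2 hold. Let $\kappa\ge2$ be such that $\|z\|$ and the eigenvalues of $V_0$ lie in $[1/\kappa,\kappa]$. Let $\ell$ satisfy

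$$\ell\ge\log(d\kappa n/\delta),\qquad\|z-\hat z_0\|_{V_0}^2\le4d\ell.$$

Then, with probability at least $1-1/n$, PASS with $K=\lceil C_0d^2\ell^2\rceil$ satisfies

$$R_n\le Cd^2\ell^2\sqrt n+(d\kappa\ell)^C.$$

*Proof.* Write $\rho=\|z\|$. If $n<K$, the second term already bounds the regret. Otherwise, continue the process to the end of the phase containing round $n$. It then has at most $5n$ rounds, and all eigenvalues of all $V_k$ lie in $[1/\kappa,\kappa+5n]$. Let $j_k$ be the phase of batch $k$.

We will discard four events, each of probability at most $e^{-\ell}\le1/(4n)$. The constants in Steps 1–3 do not depend on $C_0$.

*Step 1: Estimation error and small denominators.* Let $Q_k=\|z-\hat z_k\|_{V_k}^2$. Completing the square gives

$$Q_{k+1}=Q_k+\omega_k^2-(b_k+\omega_k)^2/g_k.$$

A Gaussian integral then yields

$$\mathbb E\big[e^{(Q_{k+1}-Q_k)/4}\mid\mathcal F_k\big]=\sqrt{\frac{2g_k}{1+g_k}}\,e^{-b_k^2/(4+4g_k)}\le g_k^{1/4}e^{-b_k^2/(4+4g_k)}.$$

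By the maximal inequality for nonnegative supermartingales, outside a first event we have, for all $k$,

$$Q_k+\sum_{h<k}\frac{b_h^2}{1+g_h}\le Q_0+\sum_{h<k}\log g_h+4\ell.$$

Also $\sum_h\log g_h\le d\log(1+5\kappa n)\le2d\ell$, and $\log(1+b^2)\le\log g+2b^2/(1+g)$ for $g\ge1$. Setting $B=18d\ell$, we obtain

$$Q_k\le B,\qquad\sum_h\log g_h\le B,\qquad\sum_h\log(1+b_h^2)\le B.\tag{3}$$

In particular, $\|\hat z_k\|\le\kappa+\sqrt{\kappa B}$.

Let $\lambda$ be an eigenvalue of $V_{k+1}$. Given $\mathcal F_k$, the variable $\lambda+\xi_k$ is Gaussian with standard deviation $\sqrt{N_k}/\|\hat z_k\|$. The variable $\langle a_k,\hat z_{k+1}\rangle$ is Gaussian with standard deviation at least $1/(\kappa+5n)$. Outside a second event, each of these variables exceeds $e^{-4\ell}$ times its standard deviation in absolute value. Since $\|\hat z_0\|\ge\delta$, there is a deterministic $w_0\in[e^{-C\ell},1]$ such that, for all $k$ and all eigenvalues $\lambda$ of $V_{k+1}$,

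$$e^{-C\ell}\le\|\hat z_k\|\le e^{C\ell},\qquad|\lambda+\xi_k|\ge w_0.\tag{4}$$

*Step 2: A lower bound on the action along an eigenvector.* Let $w=w_0/(\kappa n)$. Take a grid of spacing $w$ that starts at $1/\kappa$ and covers $[1/\kappa,\kappa+5n]$. It has at most $e^{C\ell}$ points. For a grid point $x$, put

$$c_h(x)\triangleq\frac{2^{j_h}}{x\|\hat z_h\|},\qquad\text{so that}\qquad1+\xi_h/x=1+c_h(x)(b_h+\omega_h).$$

Apply Lemma 1(b) conditionally at each step, followed by Markov's inequality, a union bound and (3). Outside a third event, for all grid points $x$ and all $i\le k$,

$$\prod_{h=i}^{k-1}|1+\xi_h/x|^{-1/2}\le\exp\Big(Cd\ell+\sum_{h=i}^{k-1}\phi(c_h(x))\Big).\tag{5}$$

**Claim.** There is a deterministic positive integer $p\le Cd\ell$ with the following property. Let $(\lambda,v)$ be a unit eigenpair of $V_k$, and let $x$ be a grid point nearest to $\lambda$. Let $k_0\le k$ satisfy $k_0=0$ or $\|V_{k_0}\|\le\lambda-1$. If

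$$\sum_{h=i}^{k-1}\phi(c_h(x))\le B\qquad\text{for all }k_0\le i\le k,\tag{6}$$

then $\langle v,a_k\rangle^2\ge e^{-p}$.

To prove the claim, define

$$f(u)=\big(1-(u-x)^2/w^2\big)_+^{2d},\qquad M_h=y_h^\top f(V_h)y_h.$$

The function $f$ is in $C^{2d-1}$. Cauchy's estimate for its polynomial piece gives $\|f^{(2d-1)}\|_\infty/(2d-1)!\le(5/w)^{2d}$. By Lemma 2(c) and (4),

$$y_h^\top f(V_{h+1})y_h\le M_h+e^{Cd\ell}.$$

If an eigenvalue $\lambda'$ of $V_{h+1}$ is within $w$ of $x$, then (4) gives $|1+\xi_h/x|\le(1+1/n)^2|1+\xi_h/\lambda'|$. Only these eigenvalues contribute to $M_{h+1}$. Lemma 2(a) therefore implies

$$M_{h+1}\le(1+1/n)^4\,|1+\xi_h/x|^{-2}\,\big(M_h+e^{Cd\ell}\big).\tag{7}$$

If $k_0=0$, Lemma 2(b) gives $M_{k_0}\le\|y_0\|^2\le d\delta^{-2d}$. Otherwise $V_{k_0}$ has no eigenvalue in the support of $f$, so $M_{k_0}=0$. Iterating (7) at most $5n$ times and using (5) and (6), we find $M_k\le e^{Cd\ell}$.

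Since $f(\lambda)\ge(3/4)^{2d}$, it follows that $|\langle v,y_k\rangle|\le e^{Cd\ell}$. By Lemma 2(b),

$$|\langle v,y_k\rangle\langle v,\hat z_k\rangle|\ge(\kappa+5n)^{1-d}.$$

These two bounds and (4) prove the claim.

*Step 3: Such an eigenvalue cannot stay small for a whole phase.* Suppose that a level $\Lambda$ satisfies two conditions in every batch $k$ of phase $j$.

- **Condition 1:** Each unit eigenvector $v$ of $V_k$ with eigenvalue at most $\Lambda$ has $\langle v,a_k\rangle^2\ge e^{-p}$.
- **Condition 2:** $2^j(1+|b_k|)\ge e^5\Lambda\|\hat z_k\|$.

We show that the smallest eigenvalue exceeds $\Lambda$ at the end of the phase. Assume it does not. Then $\lambda_{\min}(V_k)\le\Lambda$ throughout the phase.

Along the path $V(s)$ of Lemma 2, let $W_r(s)=a_k^\top V(s)^{-r}a_k$. These moments are log-convex in $r$, with $W_0=1$. Hence

$$W_p'=-\sum_{r=1}^pW_rW_{p+1-r}\ge-pW_1W_p.$$

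Since $W_1=(\log\det V(s))'$, integration and Condition 1 give

$$W_p(N_k)\ge g_k^{-p}W_p(0)\ge(eg_k\Lambda)^{-p}.\tag{8}$$

Let $u_k$ be the unit vector along $P_{k+1}^{p/2}a_k$. Define

$$U_k=\log(\hat z_k^\top P_k^p\hat z_k),\qquad Y_k=\|(I+\xi_kP_{k+1})u_k\|.$$

Equations (2) and (8) imply

$$U_{k+1}-U_k\ge2\log Y_k-p\log g_k.\tag{9}$$

Given $\mathcal F_k$, the component of $(I+\xi_kP_{k+1})u_k$ along $P_{k+1}u_k$ is Gaussian with standard deviation $\sigma_k=2^j\|P_{k+1}u_k\|/\|\hat z_k\|$. By Lemma 1(a), $\mathbb E[Y_k^{-1/2}\mid\mathcal F_k]\le3\sigma_k^{-1/2}$. Outside a fourth event, which does not depend on $\Lambda$, every phase therefore satisfies

$$\sum_k2\log Y_k\ge2\sum_k\log\sigma_k-4K\log3-8\ell.\tag{10}$$

Log-convexity and (8), with the moments evaluated at $s=N_k$, give

$$\|P_{k+1}u_k\|^2=W_{p+2}/W_p\ge W_p^{2/p}\ge(eg_k\Lambda)^{-2}.$$

By Condition 2 and the inequality $\log(1+|b|)\le1+\log(1+b^2)$,

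$$\log\sigma_k\ge3-\log g_k-\log(1+b_k^2).$$

Combining this with (3), (9) and (10), we see that $U_k$ increases by at least $K-Cpd\ell$ over the phase. But (4) and the range of the eigenvalues give $|U_k|\le Cp\ell$. Since $p\le Cd\ell$, this is a contradiction once $C_0$ is large enough.

*Step 4: A first bound on the smallest eigenvalue.* Fix a phase $j$ and take $\Lambda=2^{j/2}/\kappa$. For every batch $h$,

$$\|\hat z_h\|=\langle a_h,z\rangle-b_h/\sqrt{N_h}\le\kappa(1+|b_h|).\tag{11}$$

Thus Condition 2 holds when $2^{j/2}\ge e^5$.

For Condition 1, let $k$ be in phase $j$, let $\lambda\le\Lambda$ be an eigenvalue of $V_k$, and take $k_0=0$. The nearest grid point satisfies $x\le2\lambda$. By (11),

$$\phi(c_h(x))\le\psi(j_h)+\log(1+b_h^2),\qquad\psi(r)\triangleq C_1+1-\tfrac{\log2}2\,(r-j/2-1)_+.$$

For all $j$ at least an absolute constant $J_0$, we have $2^{j/2}\ge e^5$, $\psi(j)\le0$ and $\sum_{r<j}\psi(r)\le0$. Hence $\sum_{h<k}\psi(j_h)\le0$. The terms of this sum are nonincreasing, so every suffix of it is also nonpositive. With (3), this verifies (6). Steps 2 and 3 now give

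$$\lambda_{\min}>2^{j/2}/\kappa\quad\text{at the end of each phase }j\ge J_0.\tag{12}$$

*Step 5: The square-root bound.* Let $J_1\ge J_0$ be the first phase with $2^{J_1/2}\ge4\kappa^3B$. Let $t_*$ be its last round and $k_*$ the next batch. By (3) and (12),

$$\rho/2\le\|\hat z_h\|\le2\rho\qquad(h\ge k_*).\tag{13}$$

Let $J_2>J_1$ be the first phase with $2^{J_2/2}/\kappa\ge t_*+\kappa+1$. Both $t_*$ and the last round of phase $J_2+1$ are at most $(d\kappa\ell)^C$.

Fix $j>J_2$ and take $\Lambda=2^j/(C_3\rho)$, where $C_3\ge2e^5$ is chosen below. Condition 2 follows from (13).

For Condition 1, let $k$ be in phase $j$ and let $\lambda\le\Lambda$ be an eigenvalue of $V_k$. By (12), $\lambda\ge\|V_{k_*}\|+1$, so we may take $k_0=k_*$. Put $r_h=2^{j_h}/(x\rho)$. For $h\ge k_*$, (13) gives

$$\phi(c_h(x))\le\bar\phi(r_h),\qquad\bar\phi(r)\triangleq2C_1\min(1,r)-\tfrac12\log^+(r/2).$$

The positive parts of $\bar\phi$ along any doubling sequence sum to at most an absolute constant $C_2$. Choose $C_3$ so that $\bar\phi\le-C_2$ on $[C_3/4,\infty)$.

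In phases $j-1$ and $j$ we have $r_h\ge C_3/4$. A sum in (6) that lies within these two phases is therefore nonpositive. Any longer sum contains all of phase $j-1$, and so is at most $C_2K-C_2K=0$. This verifies (6), and Steps 2 and 3 give

$$\lambda_{\min}>2^j/(C_3\rho)\quad\text{at the end of each phase }j>J_2.\tag{14}$$

*Step 6: Regret.* The regret of a round in batch $k$ is

$$\rho-\langle a_k,z\rangle=\frac\rho2\Big\|a_k-\frac z\rho\Big\|^2\le\frac{2\|\hat z_k-z\|^2}\rho\le\frac{2B}{\rho\,\lambda_{\min}(V_k)}.$$

By (14), a phase $j>J_2+1$ costs at most $CBK2^j$. Every phase satisfies $K4^j\le5n$, so these costs sum to at most $CB\sqrt{Kn}\le Cd^2\ell^2\sqrt n$. Each earlier round costs at most $2\kappa$, which gives the second term of the bound. ∎

Theorem 1 solves Problem 1 with $O(d^2\ell^3)$ publications. For a fixed observable prior and a fixed $z\ne0$, the choice $\ell=2\log n$ is valid for all large $n$, so the schedule then depends only on $d$ and $n$. A linear change of variables extends the theorem to ellipsoids centered at the origin, with the assumptions imposed on the transformed prior and parameter.

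### B. Impact of Observability and Delay on Exploration

We now show that neither ingredient can be removed. The first result applies to all order-based policies.

**Theorem 2.** Let Assumption 1 hold and Assumption 2 fail. Let $\Pi$ be the orthogonal projection onto the proper subspace $\mathcal K=\operatorname{span}\{V_0^i\hat z_0:i\ge0\}$. Under every order-based policy, almost surely,

$$R_n\ge n\big(\|z\|-\|\Pi z\|\big).$$

*Proof.* The subspace $\mathcal K$ is invariant under $V_0$. If all actions shown to a user lie in $\mathcal K$, then it is invariant under the matrix $V$ in (1), and hence under $V^{-1}$. Thus $\hat z\in\mathcal K$. By induction every action lies in $\mathcal K$, and so has expected reward at most $\|\Pi z\|$. ∎

The second result shows that observability alone is not enough. It includes the ordinary greedy algorithm, for which $N_k=1$.

**Theorem 3.** Let Assumption 1 hold, and consider a batch policy with $N_k\le N$ for all $k$. For Lebesgue-almost every $z$, we have $\liminf_nR_n/n>0$ almost surely.

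*Proof.* By Theorem 2, we may assume observability. By Fubini's theorem, we may draw $z$ from the users' prior. Given $\mathcal F_k$, we then have $\xi_k\sim\mathcal N(0,s_k^2)$ with $s_k=\sqrt{N_kg_k}/\|\hat z_k\|$. By martingale convergence and monotonicity, $\hat z_k\to\hat z_\infty$ and $P_k\downarrow P_\infty$. The law of $z$ given $\mathcal F_\infty$ is $\mathcal N(\hat z_\infty,P_\infty)$.

We first show that $\mathcal E=\{P_\infty=0\}$ has probability zero. Almost surely on $\mathcal E$, we have $\hat z_k\to z\ne0$, and therefore $\inf_k\|\hat z_k\|>0$ and $\sup_ks_k<\infty$.

*Step 1: The dual vector stays away from zero.* Let $(\lambda_i,v_i)$ be the eigenpairs of $V_{k+1}$. Lemma 2(a) and the convexity of $r\mapsto r^{-1/4}$ give

$$\|y_{k+1}\|^{-1/2}\le\|y_k\|^{-1/2}\sum_i\frac{\langle v_i,y_k\rangle^2}{\|y_k\|^2}\,|1+\xi_k/\lambda_i|^{1/2}.$$

Start the process $\|y_k\|^{-1/2}$ at any batch, conditionally on the past, and stop it when $s_k\|P_{k+1}\|>c_0$. By Lemma 1(c), it is a nonnegative supermartingale and hence almost surely bounded. On $\mathcal E$, a process started late enough is never stopped. Thus $\inf_k\|y_k\|>0$ almost surely on $\mathcal E$.

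*Step 2: An eigenvalue is trapped.* Fix $\epsilon>0$ and a batch $i\ge1$. Choose, measurably, an eigenpair $(x,v)$ of $V_i$ with $\langle v,y_i\rangle^2\ge\|y_i\|^2/d$. For $k\ge i$, define

$$F_k(\lambda)=\prod_{h=i}^{k-1}(1+\xi_h/\lambda).$$

Average $|F_k|^{1/2}$ over the complex disc $|\lambda-x|\le x/3$, and stop when $s_k>2c_0x/3$. On this disc, $|\arg\lambda|<\pi/8$ and $|\lambda|\ge2x/3$. By Lemma 1(c), the stopped average is a nonnegative supermartingale starting at $1$. The event $\mathcal G_i$ that it never exceeds $1/\epsilon$ has probability at least $1-\epsilon$.

Work on $\mathcal E\cap\mathcal G_i$, with $i$ so large that $x\ge1$ and no stopping occurs. Fix a smooth function $\varphi\ge0$ supported in $[0.9,1.1]$ with $\varphi(1)=1$. Put

$$f_k(\lambda)=\varphi(\lambda/x)F_k(\lambda)^2,\qquad M_k=y_k^\top f_k(V_k)y_k.$$

Then $M_i\ge\|y_i\|^2/d$, and Lemma 2(a) gives $M_{k+1}=y_k^\top f_k(V_{k+1})y_k$.

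Below, $D$ denotes constants depending only on $d$, $\epsilon$ and $N$. Since $|F_k|^{1/2}$ is subharmonic, $|F_k|\le D$ on $|\lambda-x|\le x/5$. Cauchy's estimates then give $\|f_k^{(r)}\|_\infty\le Dx^{-r}$ for $r\le2d-1$. For any $0<\lambda_1\le\dots\le\lambda_d$, we claim that

$$\big|f_k[\lambda_1,\lambda_1,\dots,\lambda_d,\lambda_d]\big|\le D\lambda_d^{-2}.\tag{15}$$

If $\lambda_d\le2x$, this follows from the bound $Dx^{1-2d}$, because $d\ge2$. Otherwise, the divided difference equals that of $f_k(\lambda)/(\lambda-\lambda_d)^2$ at the other $2d-2$ nodes. The derivative of order $2d-3$ of this function is at most $D\lambda_d^{-2}x^{3-2d}$, which proves (15).

The largest eigenvalue of $V_k$ is at least $k/d$. Lemma 2(c) and (15) therefore give, for all $k\ge i$,

$$M_k\ge\frac{\inf_h\|y_h\|^2}d-\frac D{i\,\inf_h\|\hat z_h\|^2}.$$

For large $i$ the right side is positive. Then every later $V_k$ has an eigenvalue at most $1.1x$, which is impossible on $\mathcal E$. So almost surely on $\mathcal E$, only finitely many $\mathcal G_i$ occur. Since $\mathbb P(\limsup_i\mathcal G_i)\ge1-\epsilon$ and $\epsilon$ is arbitrary, $\mathbb P(\mathcal E)=0$.

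*Step 3: Regret.* Choose an $\mathcal F_\infty$-measurable unit eigenvector $v$ of $P_\infty$ with eigenvalue $q>0$. From $P_k\succeq qvv^\top$ we get $v^\top V_kv\le1/q$ for all $k$. Hence $\langle v,A_t\rangle\to0$. Given $\mathcal F_\infty$, the variable $\langle v,z\rangle$ is Gaussian with variance $q$, so it is almost surely nonzero. Therefore

$$\liminf_nR_n/n\ge\|z\|-\sqrt{\|z\|^2-\langle v,z\rangle^2}>0.\qquad∎$$

Theorems 1 and 2 show that observability decides whether order-based disclosure can learn almost every $z$, and that delay suffices whenever it can. Theorem 3 shows that the delays of a batch policy must be unbounded.

## IV. An Illustrative Example

The following example applies the theorems directly and involves no simulation. For $\varepsilon\in[0,1]$, let

$$V_0=\operatorname{diag}(1+i\varepsilon/d)_{i=1}^d,\qquad\hat z_0=d^{-1/2}(1,\dots,1)^\top,\qquad\tfrac12\le\|z\|\le1.$$

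Here we may take $\kappa=2$. The margin is $\delta=\varepsilon/d$, and $\|z-\hat z_0\|_{V_0}^2\le8$. There are three cases.

- If $\varepsilon=0$, every user plays $\pm\hat z_0$ under every order-based policy.
- If $\varepsilon>0$ and rewards are published immediately, the regret is almost surely linear for almost every $z$.
- If $\varepsilon>0$ and the platform uses PASS, Theorem 1 applies with $\ell=\log(2d^2n/\varepsilon)$.

In the last case, even $\varepsilon=2^{-d}$ gives a bound polynomial in $d$. The schedule amplifies an exponentially small asymmetry in the users' beliefs until every direction is explored.

## V. Conclusion

We studied a linear bandit on the unit ball whose actions are chosen by myopic users with a common Gaussian prior. Publishing the full record on a fixed schedule gives square-root regret with polynomial dependence on the dimension whenever the prior is observable. Unobservable priors defeat every order-based policy, and bounded delays fail almost surely.

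The upper bound is a factor of $d$ above the unconstrained minimax rate, apart from logarithms, and we did not optimize the burn-in term. The proofs use the common Gaussian prior and the ellipsoidal action set through the multiplicative form (2). Closing the gap in $d$, and treating heterogeneous beliefs or other smooth action sets, remain open.
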